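\documentclass[preprint,onecolumn,number]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\kk}{\mathfrak K}
\newcommand{\OO}{\mathcal O}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\CL}{\mathcal Z}
\newcommand{\rr}{\mathsf R}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}
\title{Null Controllability and Finite-Memory Flat Outputs for\\
Linear Delay Systems with Analytic Time-Varying Coefficients}
\author{Claude}
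\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider well-posed linear systems with commensurate delays and real-analytic time-varying coefficients, and we determine when every smooth trajectory can be brought to rest in finite time. A retarded system has this property if and only if it is $\pi$-flat and has no conservation law, that is, no nonzero distribution solving the adjoint equations on a right half-line. The criterion holds for all well-posed systems, neutral ones included, once $\pi$-flatness is replaced by the notion obtained by exchanging delay and derivative. Null controllability is also equivalent to the existence of a flat output whose defining operators are causal and have finite memory, and it yields a deadbeat feedback. For polynomial coefficients the criterion becomes a Hautus test, which is decidable when the coefficients and the delay are algebraic. For periodic coefficients only Floquet conservation laws need be examined, whatever the ratio of the period to the delay.
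\end{abstract}
\end{frontmatter}

\section{Introduction}

A linear delay system is $\pi$-flat when its variables are freely parameterized by an output, provided that a polynomial $\pi$ in the delay operator $\delta$ may be inverted \cite{Mounier,FM}. Cazaurang, L\'evine and Morio \cite{CLM} studied this property for time-varying coefficients through the hyper-regularity of the system matrices, and their theory was completed in \cite{ACLM}. Their purpose is motion planning. However, $\pi^{-1}$ acts in general as an infinite series of delays, and the defining operators may have poles. A planned motion may therefore be singular, or may go on forever after the flat output has stopped. Thus $\pi$-flatness alone does not say which transfers are possible.

The basic transfer is the return to rest, known as null controllability or complete damping \cite{Kras}. For \emph{constant} coefficients and commensurate delays it is well understood. It is equivalent to spectral controllability \cite{Col,OP,RW,GL}, it is expressed by a B\'ezout identity with distributed delays \cite{KKT,GL}, and it can be achieved by feedback \cite{Met}. For time-varying systems \emph{without delay}, rank and module criteria are available \cite{SM,Zerz,Bock}.

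Much less is known when both features are present. The study of exact controllability in function space \cite{BJL} leads to the requirement of as many inputs as states. The module properties computed in \cite{CQR,CLM,ACLM} do not characterize null controllability, even for constant coefficients. The recent compactness--uniqueness theorem of Olive \cite{Olive} concerns semigroups, and takes controllability up to finite dimension as a hypothesis. To our knowledge, the spectral controllability theorem has had no time-varying counterpart.

This paper provides one. Throughout, the coefficients are real-analytic, the delays are commensurate, and the system is well posed in the sense of assumption (H) below. Trajectories are smooth unless otherwise stated. Our contributions are the following.

\begin{enumerate}
\item[(1)] We give a necessary and sufficient condition for null controllability (Theorem~\ref{main}). For retarded systems it reads: \emph{$\pi$-flatness and absence of conservation laws}. The same theorem shows that null controllability is equivalent to flatness over causal operators with finite memory.
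\item[(2)] We solve the motion planning problem for $\pi$-flat retarded systems, controllable or not: one trajectory can be steered to another exactly when all conserved quantities agree (Theorem~\ref{steer}).
\item[(3)] We reduce the search for conservation laws to a determinant for nonresonant coefficients, to a Hautus test for polynomial coefficients, and to a Floquet test for periodic coefficients (Theorems~\ref{nonres}--\ref{per}). The polynomial case is decidable for algebraic data. For retarded systems in these three classes, the same criteria hold for continuous initial states and $L^2$ controls (Corollary~\ref{classical}).
\end{enumerate}

Our method uses the Smith-Jacobson decomposition twice: over the ring $\kk(\delta)[\partial]$ of \cite{CLM}, where $\partial=d/dt$, and over $\kk(\partial)[\delta^{\pm1}]$. The commutative version of the second ring is familiar from \cite{GL}. Its denominators are singular ordinary differential operators, which are Fredholm on smooth functions by a theorem of Malgrange \cite{Mal}. This gives controllability up to finite codimension, and the remaining obstructions are identified by duality, as in the compactness--uniqueness method. For polynomial coefficients, they satisfy a consistent differential and difference system, to which a theorem of Sch\"afke and Singer \cite{SS} applies.

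Section~\ref{statement} sets up the problem and proves three preliminary propositions. Section~\ref{mainsec} contains the main results, and Section~\ref{examples} gives examples. The facts needed on singular differential equations are collected in the Appendix.

\section{Problem Statement}\label{statement}

We take the delay as the unit of time, so that $\delta f(t)=f(t-1)$. Let $\OO$ be the ring of real-analytic functions on $\RR$, and $\kk$ its fraction field, the field of meromorphic functions. We study
\begin{equation}\label{sys}
Ax=Bu,\qquad x(t)\in\RR^n,\quad u(t)\in\RR^m,
\end{equation}
where $A$ is $n\times n$, $B$ is $n\times m$, and their entries lie in $\OO[\delta,\partial]$. With $w=(x,u)$ and $q=n+m$, the system reads $Fw=0$, where
\[
F=(A,-B)=\sum_{j=0}^{r}F_j\delta^j,\qquad F_j=(A_j,-B_j)\in\OO[\partial]^{n\times q},\qquad r\ge1 .
\]
The following well-posedness assumption is in force in the whole paper.

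\begin{quote}
\textbf{(H)} There are integers $\nu_1,\dots,\nu_n\ge0$ such that the $i$th row of $A_0$ has order at most $\nu_i$, and the matrix $E(t)$ whose $i$th row is the coefficient of $\partial^{\nu_i}$ in that row is invertible for every $t$.
\end{quote}

Nothing is required of $B$ or of the delayed part of $A$. Neutral systems and difference systems are thus included. We call the system \emph{retarded} if it has the form
\begin{equation}\label{ret}
\dot x(t)=\sum_{j=0}^r a_j(t)x(t-j)+\sum_{j=0}^r b_j(t)u(t-j)
\end{equation}
with analytic matrices $a_j$, $b_j$.

\begin{ex}\label{ex1}
The running example of \cite{CLM} is
\begin{equation}\label{exeq}
\dot x_1(t)=k(t)\bigl(x_2(t-1)-x_2(t-2)\bigr),\qquad \dot x_2(t)=u(t-1).
\end{equation}
For every nonzero $k\in\OO$ it is $\pi$-flat, with the same $\pi=(1-\delta)\delta^2$. We shall see that it is null controllable if and only if $k$ is not $1$-periodic.
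\end{ex}

\subsection{Algebraic Framework}

\subsubsection{Two Principal Ideal Rings}

We use the rings
\[
\rr_0=\OO[\delta^{\pm1},\partial],\quad \rr=\kk[\delta^{\pm1},\partial],\quad
\rr_\pi=\kk(\delta)[\partial],\quad \rr_L=\kk(\partial)[\delta^{\pm1}].
\]
All four lie in the skew field of fractions of the Noetherian domain $\rr$. The last two are left and right Euclidean. The units of $\rr_\pi$ are its nonzero elements of degree $0$ in $\partial$, and those of $\rr_L$ are its nonzero monomials in $\delta$.

By the Ore property, finitely many elements of $\rr_\pi$ are brought into $\rr_0$ by multiplication with a single nonzero element of $\OO[\delta]$, on whichever side we choose. The same holds for $\rr_L$ and $\OO[\partial]$.

Over either Euclidean ring, $F$ has a Smith-Jacobson decomposition $UFV=(\Delta,0)$, with $U,V$ unimodular and $\Delta$ diagonal \cite[Ch.~8]{Cohn}. The matrix $F$ is \emph{hyper-regular} over that ring if the diagonal entries of $\Delta$ are units, or equivalently if $F$ has a right inverse. Otherwise some diagonal entry $e$ is not a unit. The corresponding row $Y$ of $U$, row $C$ of $V^{-1}$ and column $W$ of $U^{-1}$ then satisfy
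\begin{equation}\label{defect}
YF=eC,\qquad YW=1 .
\end{equation}

\begin{defn}
The system is \emph{$\pi$-flat} if $F$ is hyper-regular over $\rr_\pi$. It is \emph{$L$-flat} if $F$ is hyper-regular over $\rr_L$, that is, if
\begin{equation}\label{bez}
F\widehat S=L\,I_n\quad\text{for some }\widehat S\in\rr_0^{q\times n}\text{ and some nonzero }L\in\OO[\partial].
\end{equation}
\end{defn}

The first notion is the usual one, by \cite[Theorem~1]{ACLM}. Whenever (\ref{bez}) holds, $\kappa$ denotes an integer such that $\widehat S$ involves only powers $\delta^j$ with $|j|\le\kappa$.

A \emph{coefficient ring} is an $\RR$-subalgebra $\OO_0\subset\OO$ stable under $\partial$ and $\delta^{\pm1}$. If the coefficients of $F$ lie in $\OO_0$, all the above may be done over $\OO_0$ and its fraction field $\kk_0$. The two notions of flatness are unchanged, since a diagonal form over $\kk_0$ is one over $\kk$ and non-units remain non-units. In particular, $L$ and $\widehat S$ may be chosen with coefficients in $\OO_0$.

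\subsubsection{The Adjoint Module}

A star denotes the formal adjoint. It transposes matrices, reverses products, fixes functions, and satisfies $\partial^*=-\partial$ and $\delta^*=\delta^{-1}$. Thus
\[
(F^*z)(t)=\sum_{j=0}^r(F_j^*z)(t+j).
\]
As in \cite{CQR}, we introduce the left module $N=\rr^{1\times n}/\rr^{1\times q}F^*$. It is generated by the components of a column $\mathbf z$ subject to $F^*\mathbf z=0$. It may also be formed over $\kk_0$, and the next lemma then holds with the same proof.

\begin{lem}\label{findim}
The system is both $\pi$-flat and $L$-flat if and only if $\dim_\kk N<\infty$. A $\pi$-flat retarded system is $L$-flat.
\end{lem}

\begin{proof}
Taking adjoints in (\ref{bez}) shows that $L$-flatness means that a nonzero element of $\kk[\partial]$ annihilates $\mathbf z$. Likewise, $\pi$-flatness means that a nonzero element of $\kk[\delta^{\pm1}]$ annihilates $\mathbf z$. Both hold if $\dim N<\infty$.

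If the system is $\pi$-flat, then $N_1=\sum_i\kk[\delta^{\pm1}]\mathbf z_i$ is spanned over $\kk$ by finitely many elements $\delta^j\mathbf z_i$. If it is also $L$-flat, each of these is annihilated by the differential operator $\delta^jL^*\delta^{-j}$. Hence $N=\kk[\partial]N_1$ has finite dimension. For a retarded system, the relation $A^*\mathbf z=0$ shows that $\partial N_1\subset N_1$, so that $N=N_1$.
\end{proof}

\subsection{Trajectories and Conservation Laws}

Let $\EE_a$ and $\DD(J)$ be the Fr\'echet spaces of smooth functions on $\RR$ with support in $[a,\infty)$ and in the compact interval $J$, respectively. Put $\EE_+=\bigcup_a\EE_a$ and $\DD_a=C_c^\infty(a,\infty)$. We fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and we write
\[
\chi_s(t)=\chi(t-s),\qquad J_s=[s,s+r+1].
\]

\begin{defn}
A \emph{trajectory on $[a,\infty)$} is a function $w\in C^\infty(\RR)^q$ with $Fw=0$ on $[a,\infty)$. One such trajectory $w_1$ can be \emph{steered} to another $w_2$ if a third one coincides with $w_1$ on a neighborhood of $(-\infty,a]$ and with $w_2$ for large $t$. The system is \emph{null controllable} if, for every $a$, every trajectory on $[a,\infty)$ can be steered to $0$.
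\end{defn}

\begin{defn}
A \emph{conservation law} on $(a,\infty)$ is a vector distribution $z$ on $(a,\infty)$ with $F^*z=0$. These form a space $\CL_a$. The system \emph{has no conservation law} if $\CL_a=0$ for every $a$.
\end{defn}

In other words, $\CL_a$ is the annihilator of $F\DD_a^q\subset\DD_a^n$. If $w$ is a trajectory on $[a,\infty)$ and $s>a$, then $F(\chi_sw)$ is supported in $J_s$, and we set
\[
I_z(w)=\langle z,F(\chi_sw)\rangle .
\]
This number depends only on the values of $w$ in $[s-r,s+r+1]$. It is independent of $s$, because $(\chi_s-\chi_{s'})w\in\DD_a^q$. It is therefore a quantity that no input can change.

\begin{lem}\label{wp}
\begin{enumerate}
\item[(a)] For every $a$, $A$ is a bijection of $\EE_a^n$ with continuous inverse.
\item[(b)] Let $g$ be analytic on an open interval $I$. Every distribution or meromorphic solution of $A_0^*z=g$ on an open subinterval extends uniquely to an analytic solution on $I$.
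\item[(c)] If $z\in\CL_a$ vanishes on $(b,c)\subset(a,\infty)$ with $c-b>r$, then it vanishes on $(a,c)$.
\item[(d)] The system is null controllable if and only if $F\DD_a^q=\DD_a^n$ for every $a$.
\end{enumerate}
\end{lem}

\begin{proof}
By (H), $A_0=(\diag(\partial^{\nu_i})-\Lambda)E$, where the $i$th row of $\Lambda$ has order less than $\nu_i$.

(a) Integrating the $i$th row $\nu_i$ times turns $A_0x=f$ into a Volterra equation of the second kind for $Ex$, with smooth kernel. So $A_0$ is a bijection of each $\EE_a^n$. Since $A-A_0$ maps $\EE_a^n$ into $\EE_{a+1}^n$, the Neumann series for $A^{-1}$ is locally finite. Continuity follows from the open mapping theorem.

(b) The equation expresses each $z_i^{(\nu_i)}$ in terms of $g$ and of the $z_l^{(j)}$ with $j<\nu_l$, with analytic coefficients. It is thus a linear differential system in normal form.

(c) On $(b-1,c-r)\cap(a,\infty)$ the advanced terms vanish, so $A_0^*z=0$. This interval overlaps $(b,c)$. Apply (b) and repeat.

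(d) The functions that coincide with $w_1$ near $(-\infty,a]$ and with $w_2$ for large $t$ are $w_1+\chi_s(w_2-w_1)-g$, with $s>a$ fixed and $g\in\DD_a^q$. Hence
\begin{equation}\label{steering}
w_1\text{ can be steered to }w_2\iff F\bigl(\chi_s(w_2-w_1)\bigr)\in F\DD_a^q .
\end{equation}
This proves sufficiency. Conversely, let $f\in\DD_a^n$ vanish on $[c,\infty)$, with $c>a$. Then $(A^{-1}f,0)$ is a trajectory on $[c,\infty)$. Steering it to $0$ gives $w\in\DD_a^q$ with $Fw=f$.
\end{proof}

If $f$ is a test function supported in $(-\infty,s]$, we put
\begin{equation}\label{push}
X_sf=\bigl((1-\chi_s)A^{-1}f,\,0\bigr),\qquad T_sf=f-FX_sf=A(\chi_sA^{-1}f).
\end{equation}
Then $T_sf\in\DD(J_s)^n$. Thus, modulo the range of $F$, a forcing term can be postponed at will.

\subsection{Flatness with Finite Memory}

A linear operator $T$ on $\EE_+$ is \emph{causal} if it maps each $\EE_a$ continuously into itself. It has \emph{finite memory} if it is causal and, for every $b$, there is $c$ such that
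\[
w=0\text{ on }[b,\infty)\ \Longrightarrow\ Tw=0\text{ on }[c,\infty).
\]
It has \emph{bounded memory} if one may always take $c=b+h$, for a fixed $h>0$. In that case $(Tw)(t)$ depends only on the restriction of $w$ to $[t-h,t]$.

Finite-memory operators form a ring. It contains $\OO[\delta,\partial]$ and the distributed delays, but not the series $(1-\delta)^{-1}=\sum_{j\ge0}\delta^j$.

\begin{defn}
The system is \emph{flat with finite} (resp.\ \emph{bounded}) \emph{memory} if there are matrices $P$, $Q$, $S$ of such operators, of sizes $m\times q$, $q\times m$ and $q\times n$, for which $\binom FP$ and $(S,Q)$ are inverse to each other.
\end{defn}

The solutions of (\ref{sys}) in $\EE_+^q$ are then parameterized bijectively by $w=Qy$, $y=Pw$. The parameterization has no singularity and needs no prediction, and the system comes to rest when the flat output $y$ does.

\subsection{Three Properties of $L$-Flatness}

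We use the following fact, proved in the Appendix.

\begin{lem}\label{fred}
Let $L\in\OO[\partial]$ be nonzero and let $J=[b,c]$, with $b<c$.
\begin{enumerate}
\item[(a)] The operator $L:\DD(J)\to\DD(J)$ has a finite-dimensional kernel, a closed range of finite codimension, and a continuous right inverse $L^\dagger$ defined on its range.
\item[(b)] The distributions defined near $J$ that satisfy $L\psi=0$ on $(b,c)$ have their restrictions to $(b,c)$ in a finite-dimensional space.
\end{enumerate}
\end{lem}

\begin{prop}\label{nec}
Suppose that every $f\in C_c^\infty(\RR)^n$ equals $Fw$ for some compactly supported distribution $w$. Then the system is $L$-flat.
\end{prop}

\begin{proof}
Otherwise (\ref{defect}) holds over $\rr_L$ with a non-unit $e$. Choose nonzero $L_1,L_2,L_3\in\OO[\partial]$ such that
\[
C'=L_1C,\qquad Y'=L_2Y,\qquad e'=L_2eL_1^{-1},\qquad W'=WL_3
\]
have entries in $\rr_0$. Then $Y'F=e'C'$ and $Y'W'=L'$, where $L'=L_2L_3\ne0$. Let $J=[0,\frac12]$. For $\phi\in\DD(J)$, write $W'\phi=Fw$ and apply $Y'$. We obtain
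\begin{equation}\label{incl}
L'\phi=e'\psi,\qquad \psi=C'w\ \text{ compactly supported}.
\end{equation}
In particular $e'\neq0$. Since $e'$ is not a unit of $\rr_L$, after moving a power of $\delta$ into $C'$ we have
\[
e'=\sum_{j=0}^he_j\delta^j,\qquad e_j\in\OO[\partial],\quad e_0\ne0,\quad e_h\ne0,\quad h\ge1 .
\]

Let $\Psi_\ell$ be the space of distributions $\psi$ supported in $[-\ell,\ell]$ with $\supp e'\psi\subset J$. We claim that it has finite dimension. Suppose that $\psi\in\Psi_\ell$ vanishes on $(-\infty,\alpha)$ with $\alpha<0$, and put $\beta=\min(\alpha+1,0)$. Then $e_0\psi=e'\psi=0$ on $(-\infty,\beta)$. By Lemma~\ref{fred}(b) on $[\alpha-1,\beta]$, finitely many linear conditions force $\psi$ to vanish on $(-\infty,\beta)$. Starting from $\alpha=-\ell$, we find that finitely many conditions force $\psi=0$ on $(-\infty,0)$.

The same argument from the right, using $e_h$, shows that finitely many conditions force $\delta^h\psi=0$ on $(\frac12,\infty)$. This means $\psi=0$ on $(\frac12-h,\infty)$. As $\frac12-h<0$, all these conditions together give $\psi=0$, which proves the claim.

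By (\ref{incl}), $L'\DD(J)\subset\bigcup_{\ell\in\NN}e'\Psi_\ell$ has at most countable dimension. But it is an infinite-dimensional Fr\'echet space by Lemma~\ref{fred}(a). This contradicts Baire's theorem.
\end{proof}

\begin{prop}\label{range}
Let the system be $L$-flat.
\begin{enumerate}
\item[(a)] A function $f\in\DD_a^n$ lies in $F\DD_a^q$ if and only if $\langle z,f\rangle=0$ for all $z\in\CL_a$.
\item[(b)] Suppose that there is no conservation law. Then for all $b<c$ there are $c'>c+1$ and a continuous linear map $S:\DD([b,c])^n\to\DD([b,c'])^q$ such that $FSf=f$ and the input part of $Sf$ is supported in $[c+1,c']$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $b<c$ and put $s=c+\kappa+2$. By Lemma~\ref{fred}(a),
\[
V_{b,c}=\{f\in\DD([b,c])^n:\ T_sf\in L\,\DD(J_s)^n\}
\]
is a closed subspace of finite codimension. For $f\in V_{b,c}$ set
\[
Sf=X_sf+\widehat S L^\dagger T_sf .
\]
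By (\ref{bez}) and (\ref{push}), $FSf=f$. The first term is supported in $[b,s+1]$ and has no input part. The second is supported in $[c+2,s+r+1+\kappa]$. In particular $V_{b,c}\subset F\DD_a^q$ whenever $b>a$.

(a) Necessity is clear. If $f\notin F\DD_a^q$, there is an algebraic linear form $z$ on $\DD_a^n$ that vanishes on $F\DD_a^q$ but not at $f$. For $a<b<c$, it vanishes on $V_{b,c}$, so it is continuous on $\DD([b,c])^n$. Hence $z$ is a distribution, and $z\in\CL_a$.

(b) Let $f_1,\dots,f_l$ be a basis of a complement of $V_{b,c}$. By (a), $T_sf_i=Fg_i$ with $g_i\in\DD_{c+1}^q$. Extend $S$ by $Sf_i=X_sf_i+g_i$.
\end{proof}

\begin{prop}\label{piflat}
If the system is $L$-flat but not $\pi$-flat, then $F^*z=0$ has a nonzero solution that is analytic on $\RR$.
\end{prop}

\begin{proof}
\emph{Step 1: an operator identity.} Take (\ref{defect}) over $\rr_\pi$. We have $e\ne0$, since $Y\neq0$ and $F$ has the right inverse $\widehat SL^{-1}$. The row $Z=e^{-1}Y$ satisfies $ZF=C$. It does not belong to $\rr_\pi^{1\times n}$, because $ZW=e^{-1}$. Multiplying $Z$ and $C$ on the left by a nonzero element of $\OO[\delta]$ preserves both facts, so we may assume $C\in\rr_0^{1\times q}$.

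Now $Z=C\widehat SL^{-1}$ has entries in $\rr_L$. Write
\[
Z=L_1^{-1}Y',\qquad Y'=\sum_jY_j\delta^j,\qquad 0\neq L_1\in\OO[\partial],\quad Y_j\in\OO[\partial]^{1\times n}.
\]
Then $Y'F=L_1C$, that is,
\begin{equation}\label{inter}
F^*Y'^*=C^*L_1^* .
\end{equation}

\emph{Step 2: a solution near a lattice.} Let $I$ be an open interval of length less than $1$ on which the leading coefficient of $L_1$ has no zero. There are a solution $\phi$ of $L_1^*\phi=0$ on $I$ and an index $j$ with $Y_j^*\phi\ne0$. Indeed, otherwise the remainder of each entry of each $Y_j^*$, on right division by $L_1^*$, would have more independent solutions than its order, and would vanish. This would give $Z\in\rr^{1\times n}$, which is excluded.

Extend $\phi$ by zero to the other components of $I+\ZZ$, and put $\zeta=Y'^*\phi$. Let $\zeta_j$ be the restriction of $\zeta$ to $I+j$. The $\zeta_j$ are analytic, only finitely many are nonzero, and at least one is. By (\ref{inter}),
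\begin{equation}\label{lattice}
\sum_{i=0}^r(F_i^*\zeta_{j+i})(t+i)=0,\qquad t\in I+j,\quad j\in\ZZ .
\end{equation}

\emph{Step 3: a global solution.} The first $n$ rows of (\ref{lattice}) express $A_0^*\zeta_j$ in terms of $\zeta_{j+1},\dots,\zeta_{j+r}$. By Lemma~\ref{wp}(b) and descending induction, each $\zeta_j$ extends analytically to $\RR$. Identity (\ref{lattice}) then holds for all $t$.

By Vandermonde's determinant, there is a least $\ell\ge0$ for which $z=\sum_jj^\ell\zeta_j$ is not identically zero. Minimality gives $\sum_j(j-i)^\ell\zeta_j=z$ for every $i$. Multiplying (\ref{lattice}) by $j^\ell$ and summing over $j$, we get $F^*z=0$.
\end{proof}

\section{Main Result}\label{mainsec}

\subsection{The General Criterion}

\begin{thm}\label{main}
For a system (\ref{sys}) with analytic coefficients satisfying (H), the following are equivalent:
\begin{enumerate}
\item[(i)] it is null controllable;
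\item[(ii)] it is $L$-flat and has no conservation law;
\item[(iii)] it is flat with finite memory.
\end{enumerate}
These properties imply $\pi$-flatness. For a retarded system, $L$-flatness may be replaced by $\pi$-flatness in (ii).

When they hold, the flat output may be taken of the form $y=u-Kw$, where $K$ has finite memory and maps $\EE_a^q$ into $\EE_{a+1}^m$ for every $a$. The feedback $u=Kw$ is deadbeat: every $w\in\EE_+^q$ that satisfies $Fw=0$ and $u=Kw$ on $[b,\infty)$ vanishes after a time depending only on $b$.
\end{thm}

\begin{proof}
(iii)$\Rightarrow$(i). The operator $S$ maps $\DD_a^n$ into $\DD_a^q$, and $FS=I$. Apply Lemma~\ref{wp}(d).

(i)$\Rightarrow$(ii). By Lemma~\ref{wp}(d), $F\DD_a^q=\DD_a^n$ for every $a$. So $\CL_a=0$, and Proposition~\ref{nec} gives $L$-flatness.

The two statements on $\pi$-flatness follow from Proposition~\ref{piflat} and Lemma~\ref{findim}.

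(ii)$\Rightarrow$(iii). \emph{Construction of $K$.} By Proposition~\ref{range}(b), we can choose recursively times $t_0<t_1<\cdots$, with $t_{i+1}\ge t_i+2r+3$, and continuous right inverses of $F$,
\begin{equation}\label{Si}
S_i:\DD(J_{t_i})^n\to\DD([t_i,t_{i+1}-r])^q,
\end{equation}
whose input parts $U_i$ take values supported in $[t_i+r+2,t_{i+1}-r]$. Put
\[
\Xi_iw=F(\chi_{t_i}w)-\chi_{t_i}Fw,\qquad K=\sum_iU_i\Xi_i,\qquad Pw=u-Kw .
\]
The function $\Xi_iw$ is supported in $J_{t_i}$ and depends only on the restriction of $w$ to $[t_i-r,t_i+r+1]$. The sum defining $K$ is locally finite.

If $w\in\EE_a^q$ and $\Xi_iw\ne0$, then $t_i+r+1>a$. Hence $K$ maps $\EE_a^q$ continuously into $\EE_{a+1}^m$. If $w=0$ on $[t_i-r,\infty)$, then $Kw=0$ on $[t_i,\infty)$. So $K$ has finite memory.

\emph{Inversion of $\binom FP$.} Let $\Gamma(f,u)=(A^{-1}(f+Bu),u)$. The equations $Fw=f$, $Pw=y$ are equivalent to
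\[
w=\Gamma(f,y)+\Gamma(0,Kw).
\]
The last term maps $\EE_a^q$ into $\EE_{a+1}^q$. A locally finite Neumann series therefore shows that $\binom FP$ has a causal two-sided inverse $(S,Q)$.

\emph{The inverse has finite memory.} Suppose that $f$ and $y$ vanish on $[t_i,\infty)$, and let $w=Sf+Qy$. For $j\ge i$ put
\[
v_j=\chi_{t_j}w-S_j\Xi_jw .
\]
Then $Fv_j=\chi_{t_j}f=0$. The location of the supports of the $U_l$ gives $\chi_{t_j}u=\sum_{l\ge j}U_l\Xi_lw$. So the input part of $v_j$ is $\sum_{l>j}U_l\Xi_lw$, which vanishes for $t\le t_{j+1}+r+2$. By Lemma~\ref{wp}(a),
\begin{equation}\label{vj}
v_j=0\quad\text{on }(-\infty,t_{j+1}+r+2].
\end{equation}
By (\ref{Si}), it follows that $w=0$ on $[t_{j+1}-r,t_{j+1}+r+2]$, and hence $\Xi_{j+1}w=0$. Thus $v_j=\chi_{t_j}w$ for all $j>i$, and (\ref{vj}) shows that $w=0$ on $[t_j+1,t_{j+1}+r+2]$ for these $j$. Altogether, $w=0$ on $[t_{i+1},\infty)$. This proves (iii) and the deadbeat property.
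\end{proof}

\begin{rem}\label{bounded}
Suppose that maps $S_i$ as in (\ref{Si}), with the same condition on their input parts, exist for $t_i=ih$, $i\in\ZZ$, and some fixed $h\ge2r+3$. The same proof then gives flatness with bounded memory. In particular, the time needed to reach rest is bounded independently of the initial time.
\end{rem}

The feedback alternates between measuring and acting, in the spirit of act-and-wait control \cite{Ins}. When conservation laws do exist, they are the only obstruction to motion planning.

\begin{thm}\label{steer}
Let the system be $L$-flat, for instance retarded and $\pi$-flat. A trajectory $w_1$ on $[a,\infty)$ can be steered to another one $w_2$ if and only if $I_z(w_1)=I_z(w_2)$ for all $z\in\CL_a$.
\end{thm}

\begin{proof}
Combine (\ref{steering}) with Proposition~\ref{range}(a).
\end{proof}

The hypothesis cannot be dropped: see Section~\ref{sharp}.

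\subsection{A Determinant Test}

In general, conservation laws may be distributions of infinite order (Section~\ref{barnes}). This requires a resonance between the coefficients and the delay.

\begin{defn}
A coefficient ring $\OO_0$ is \emph{nonresonant} if each of its nonzero elements has only finitely many zeros on each progression $s+\NN$.
\end{defn}

Examples are $\RR[t]$, the exponential polynomials with real exponents, and the $\omega$-periodic analytic functions with $\omega$ irrational. In the last case the zeros form finitely many cosets of $\omega\ZZ$, each of which meets $s+\ZZ$ at most once.

\begin{lem}\label{analytic}
Let the system be $L$-flat, with coefficients in a nonresonant ring. Then every conservation law, and every meromorphic solution of $F^*z=0$, is the restriction of a solution that is analytic on $\RR$.
\end{lem}

\begin{proof}
Take (\ref{bez}) over $\OO_0$. Then $L^*z=\widehat S^*F^*z=0$ for large $t$. For each $s$, the leading coefficient of $L$ is nonzero at $s+j$ for all large integers $j$, so $z$ is analytic near these points. Now
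\[
(A_0^*z)(t)=-\sum_{i\ge1}(A_i^*z)(t+i).
\]
By Lemma~\ref{wp}(b) and descending induction on $j$, $z$ is analytic on its whole domain. The same equation continues $z$ to the left, one unit at a time. The identity $F^*z=0$ persists by analytic continuation.
\end{proof}

Suppose that $N$, formed over $\kk_0$, has finite dimension $d$, and let the column $\eta$ be a basis. There are matrices $\sG$, $\sH$ over $\kk_0$ such that
\begin{equation}\label{cons}
\partial\eta=\sG\eta,\qquad\delta^{-1}\eta=\sH\eta,\qquad \dot\sH+\sH\sG=\sG(t+1)\sH .
\end{equation}
The last relation expresses $\partial\delta^{-1}=\delta^{-1}\partial$. The matrix $\sH$ is invertible, since $\delta^{-1}$ is a semilinear bijection of $N$.

\begin{thm}\label{nonres}
Let the coefficients lie in a nonresonant ring. If $d<\infty$, then $\dot\Phi=\sG\Phi$ has a solution $\Phi\in GL_d(\kk)$, the matrix
\[
M=\Phi(t+1)^{-1}\sH(t)\Phi(t)
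\]
is constant, and $\CL_a\simeq\ker(M-I)$ for every $a$. Consequently, the system is null controllable if and only if $d<\infty$ and $\det(M-I)\ne0$. The latter condition is void if $d=0$.
\end{thm}

\begin{proof}
If $\Phi$ is a meromorphic fundamental matrix near $s+1$, then (\ref{cons}) shows that $\sH(t)^{-1}\Phi(t+1)$ is one near $s$. By nonresonance, $\sG$ is analytic at $s+j$ for large $j$. So a meromorphic fundamental matrix exists near every point. Two of them differ by a constant right factor, and they can therefore be glued into some $\Phi\in GL_d(\kk)$. Comparing $\Phi$ with $\sH^{-1}\Phi(\cdot+1)$ shows that $M$ is constant.

By Lemma~\ref{analytic}, $\CL_a$ is the space of meromorphic solutions of $F^*z=0$, that is, of module homomorphisms $N\to\kk$. Such a homomorphism amounts to a vector $\xi$, the image of $\eta$, with $\dot\xi=\sG\xi$ and $\xi(t+1)=\sH\xi$. These are the vectors $\Phi v$ with $v$ constant and $Mv=v$. The last assertion follows from Theorem~\ref{main} and Lemma~\ref{findim}.
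\end{proof}

\subsection{Polynomial Coefficients}

We use the following theorem of Sch\"afke and Singer \cite[Theorem~2, case~S]{SS}. \emph{Let $\mathbb F$ be an algebraically closed field of characteristic zero, and let $\sG\in\mathbb F(t)^{d\times d}$ and $\sH\in GL_d(\mathbb F(t))$ satisfy the last relation of (\ref{cons}). After a change of the basis $\eta$ over $\mathbb F(t)$, the matrices $\sG$ and $\sH$ are constant, they commute, and $\sG$ is diagonal.}

\begin{thm}\label{poly}
Let the coefficients be polynomials in $t$. The system is null controllable if and only if $d<\infty$ and
\begin{equation}\label{hautus}
F^*\bigl(p(t)e^{\lambda t}\bigr)\ne0\qquad\text{for all }\lambda\in\CC\text{ and all nonzero }p\in\CC(t)^n .
\end{equation}
It is then flat with bounded memory. For a retarded system, $d<\infty$ means $\pi$-flatness, and only polynomial vectors $p$ need be tested.

If the coefficients are polynomials over the real algebraic numbers, only $\lambda=0$ need be tested, and null controllability is decidable.
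\end{thm}

\begin{proof}
If (\ref{hautus}) fails, the real or imaginary part of $pe^{\lambda t}$ is a nonzero conservation law on some half-line. Necessity thus follows from Theorem~\ref{main} and Lemma~\ref{findim}.

Conversely, let $d<\infty$. Extend the scalars to $\CC(t)$ and choose $\eta$ as in the theorem of Sch\"afke and Singer. Suppose that $\sH-e^{\sG}$ is singular. Its kernel is stable under $\sG$, so there is $v\ne0$ with
\begin{equation}\label{eig}
\sG v=\lambda v,\qquad \sH v=e^\lambda v .
\end{equation}
Then $\eta\mapsto e^{\lambda t}v$ defines a nonzero homomorphism from $N$ to $\CC(t)e^{\lambda t}$. The image of $\mathbf z$ violates (\ref{hautus}).

Assume now that $\sH-e^{\sG}$ is invertible. Write $\eta=R_1\mathbf z$ and $\mathbf z=R_2\eta$, with $R_1$, $R_2$ over $\CC(t)[\delta^{\pm1},\partial]$. By the definition of $N$, there are matrices $W_0$, $W_1$, $W_2$ over this ring such that
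\[
I=R_2R_1+W_0F^*,\qquad(\partial-\sG)R_1=W_1F^*,\qquad(\delta^{-1}-\sH)R_1=W_2F^* .
\]
The operator $(\Theta g)(t)=\int_0^1e^{(1-\sigma)\sG}g(t+\sigma)\,d\sigma$ satisfies $\Theta(\partial-\sG)=\delta^{-1}-e^{\sG}$. Hence $(\Theta W_1-W_2)F^*=(\sH-e^{\sG})R_1$, and
\[
\Upsilon=W_0+R_2(\sH-e^{\sG})^{-1}(\Theta W_1-W_2)
\]
satisfies $(\Upsilon F^*g)(t)=g(t)$ for every smooth $g$ and all $|t|\ge a_0$. Here $a_0$ is chosen large enough to avoid the finitely many poles and their shifts that occur.

By transposition, $F\Upsilon^*f=f$ for every test function $f$ supported in $\{|t|\ge a_0\}$. Moreover, $\Upsilon^*$ enlarges supports by at most a constant $\kappa'$. Given $[b,c]$, let $s$ be the least number with $s\ge c+\kappa'+1$ and $J_s\cap(-a_0,a_0)=\emptyset$. The map
\[
Sf=X_sf+\operatorname{Re}\Upsilon^*T_sf
\]
has the properties listed in Proposition~\ref{range}(b), with $c'-c$ bounded independently of $b$ and $c$. Remark~\ref{bounded} gives flatness with bounded memory, and thus null controllability.

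Let the system be retarded, and suppose that a solution $pe^{\lambda t}$ has a complex pole. Near a pole of maximal real part, it satisfies $-\dot z=a_0^Tz+g$ with $g$ holomorphic, which is impossible. So $p$ is a polynomial. The statement on $d$ is Lemma~\ref{findim}.

For algebraic coefficients, apply the theorem of Sch\"afke and Singer with $\mathbb F=\overline{\mathbb Q}$. In (\ref{eig}), both $\lambda$ and $e^\lambda$ are then algebraic, so $\lambda=0$ by the Hermite--Lindemann theorem. Algorithm~\ref{alg} below is therefore correct. Its first two steps are Euclidean eliminations over computable skew fields, its third step is effective by \cite[Section~4.1]{vdPS}, and its last step is linear algebra.
\end{proof}

\begin{algo}[Test of null controllability]\label{alg}
\emph{Input:} a matrix $F$ satisfying (H), whose coefficients are polynomials over the real algebraic numbers. An algebraic delay is first normalized to $1$ by rescaling time.
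\begin{enumerate}
\item Test the hyper-regularity of $F$ over $\kk_0(\delta)[\partial]$. If it fails, answer no.
\item Test it over $\kk_0(\partial)[\delta^{\pm1}]$. If it fails, answer no. Otherwise obtain $L$ as in (\ref{bez}).
\item Compute a basis of the finite-dimensional space $V$ of rational solutions of $L^*\phi=0$.
\item Answer yes if and only if $F^*$ is injective on $V^n$.
\end{enumerate}
\end{algo}

\subsection{Periodic Coefficients}

\begin{thm}\label{per}
Let the coefficients be analytic and $\omega$-periodic, with $\omega>0$ arbitrary. The system is null controllable if and only if it is $L$-flat and no nonzero complex distribution on $\RR$ satisfies
\begin{equation}\label{floq}
F^*z=0,\qquad z(t+\omega)=\mu z(t)\quad\text{for some }\mu\in\CC\setminus\{0\}.
\end{equation}
It is then flat with bounded memory. For a retarded system, $L$-flatness may be replaced by $\pi$-flatness, and the solutions of (\ref{floq}) are smooth.
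\end{thm}

\begin{proof}
Necessity follows from Theorem~\ref{main}. For sufficiency, take (\ref{bez}) with periodic coefficients. Every $z\in\CL_a$ satisfies $L^*z=0$ on $(a+\kappa,\infty)$. By Lemma~\ref{fred}(b) and periodicity, the restrictions of the elements of $\CL_a$ to the interior of $J_{j\omega}$ span a space of dimension at most some $d_0$, for all large $j$.

It follows that $\dim\CL_a\le d_0$. Indeed, $d_0+1$ independent elements would remain independent on some bounded interval $(a,b)$. For large $j$, a nontrivial combination of them would vanish inside $J_{j\omega}$, and hence on $(a,b)$ by Lemma~\ref{wp}(c).

The map $z\mapsto z(\cdot+\omega)$ sends $\CL_a$ into itself, and it is injective by Lemma~\ref{wp}(c). If $\CL_a\ne0$, it has a complex eigenvector with eigenvalue $\mu\neq0$. This eigenvector extends to a solution of (\ref{floq}) on $\RR$. So $\CL_a=0$ under our hypothesis, and Theorem~\ref{main} applies.

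For bounded memory, apply Proposition~\ref{range}(b) on $J_0$, translate by the multiples of a large $h\in\omega\NN$, and use Remark~\ref{bounded}.

Finally, a solution of (\ref{floq}) belongs to $H^\sigma_{\rm loc}(\RR)$ for some real $\sigma$, by the Floquet relation. For a retarded system, $A^*z=0$ then places it in $H^{\sigma+1}_{\rm loc}(\RR)$. By iteration it is smooth.
\end{proof}

\subsection{Nonsmooth Initial Data}

\begin{cor}\label{classical}
Consider a retarded system (\ref{ret}) whose analytic coefficients are periodic or lie in a nonresonant ring. It is null controllable if and only if the following holds. For every $a$, every continuous initial state on $[a-r,a]$ and every past input in $L^2(a-r,a)$, some $L^2$ control on $(a,\infty)$ makes $x$ and $u$ vanish for all large $t$.
\end{cor}

\begin{proof}
Assume the latter property. As in Lemma~\ref{wp}(d), every test function $f$ equals $Fw$ with $w\in L^2$ compactly supported. By Proposition~\ref{nec}, the system is $L$-flat. If it were not null controllable, then Theorem~\ref{main} with Lemma~\ref{analytic}, or Theorem~\ref{per}, would provide a smooth $z\neq0$ on $\RR$ with $F^*z=0$. But then $\langle z,f\rangle=\langle F^*z,w\rangle=0$ for all $f$, a contradiction.

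Conversely, let the system be null controllable, and let $w$ be the motion with the given data and $u=0$ after time $a$. After time $a+r$, it gains one derivative every $r$ units of time. So, for any $\nu$ and all large $s$, the function $f=F(\chi_sw)$ is of class $C^\nu$ and is supported in $J_s$. It suffices to solve $Fg=f$ with $g$ continuous and compactly supported in $(a,\infty)$, for then $(1-\chi_s)w+g$ is the required motion.

In the periodic case, take $S$ from Proposition~\ref{range}(b) on $[-1,r+2]$. Continuity gives $\|Sf\|_\infty\le \mathrm{const}\,\|f\|_{C^\nu}$ for some $\nu$. By mollification, $S$ extends to the $C^\nu$ functions supported in $J_0$. Translating by a large $s\in\omega\ZZ$ gives $g$.

In the nonresonant case, take (\ref{bez}) over $\OO_0$, and let $\nu$ exceed the order of $\widehat S$. By nonresonance and a partition of unity, we may assume that $f$ is supported in an open interval $I\subset(a,\infty)$ of length less than $1$, and that for some integer $\ell\ge\kappa+2$ the leading coefficient of $L$ has no zero on
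\[
\Omega=\bigcup_{j=\ell}^{\ell+r+1}(I+j).
\]
Choose $s'\in I+\ell$. The function $A^{-1}f$ is of class $C^{\nu+1}$, and is smooth outside $\supp f+\NN$. Hence $T_{s'}f$ is of class $C^\nu$, and is smooth outside a compact subset of $\Omega$.

Solve $L\phi_0=T_{s'}f$ on $\Omega$. Let $\phi$ be the product of $\phi_0$ with a test function on $\Omega$ equal to $1$ near that compact set. Then $T_{s'}f-L\phi$ belongs to $\DD_a^n$, so it equals $Fg_1$ with $g_1\in\DD_a^q$. We may take $g=X_{s'}f+\widehat S\phi+g_1$.
\end{proof}

\section{Examples}\label{examples}

\subsection{Back to the Introductory Example}

System (\ref{exeq}) is retarded and $\pi$-flat. Its adjoint equations are
\[
\dot z_1=0,\qquad \dot z_2(t)=(kz_1)(t+2)-(kz_1)(t+1),\qquad z_2(t+1)=0 .
\]
Thus $z_1$ is constant and $z_2$ vanishes for large $t$. If $k$ is not $1$-periodic, the second equation forces $z_1=0$, and then $z=0$. By Theorem~\ref{main}, the system is null controllable with smooth inputs and is flat with finite memory, whatever the zeros of $k$.

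If $k$ is $1$-periodic, for instance constant, then $\CL_a$ is spanned by $z=(1,0)^T$, and
\[
I_z(w)=x_1(t)-\int_{t-2}^{t-1}k(\sigma)x_2(\sigma)\,d\sigma .
\]
By Theorem~\ref{steer}, a transfer is possible exactly when it preserves this quantity. In particular, the equilibria $(0,0)$ and $(1,0)$ cannot be joined, although the $\pi$-flat output $x_1$ can be moved from $0$ to $1$.

\subsection{A Polynomial Example}

For real $\alpha$, $\beta$ and $\gamma\ne0$, consider
\[
\dot x(t)=\alpha x(t)+\beta x(t-1)+(t+1)u(t)-\gamma\,(t-1)\,u(t-1).
\]
The module $N$ is defined by
\[
\delta^{-1}\mathbf z=\frac{t+1}{\gamma t}\,\mathbf z,\qquad
\partial\mathbf z=-\Bigl(\alpha+\frac\beta\gamma+\frac{\beta}{\gamma t}\Bigr)\mathbf z .
\]
So $d\le1$, and the system is always $\pi$-flat. The consistency relation in (\ref{cons}) holds if and only if $\beta=-\gamma$. Otherwise $N=0$.

If $\beta=-\gamma$, then $\Phi=te^{(1-\alpha)t}$ and $M=e^{\alpha-1}/\gamma$. The system is therefore null controllable except when
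\[
\gamma=-\beta=e^{\alpha-1}.
\]
In the exceptional case, the conservation laws are the multiples of $te^{(1-\alpha)t}$. Hence the factor $p(t)$ in (\ref{hautus}) cannot be taken constant.

\subsection{A Conservation Law of Infinite Order}\label{barnes}

Let $b\in\OO$ be nonzero, and consider
\[
\dot x(t)=x(t-1)+b(t)u(t).
\]
Over $\kk$, this system is flat with $y=x$ and $\pi=1$. Its conservation laws satisfy $bz=0$ and $z(t+1)=-\dot z(t)$, so they are carried by the zeros of $b$.

If $s\in\supp z$, then $z$ has order at least $j$ at $s+j$. So $b$ vanishes at $s+j$ to order greater than $j$, for every $j\ge0$. Conversely, under this condition on $b$, the sum $\sum_{j\ge0}(-\partial)^j\varepsilon_{s+j}$ is a conservation law on $(s-1,\infty)$, where $\varepsilon_\sigma$ is the Dirac mass at $\sigma$. The system is null controllable if and only if no such point $s$ exists.

It is thus null controllable for every periodic $b$, however high the order of its zeros. It is not null controllable for $b(t)=G(-t)$, where $G$ is the Barnes function, since this $b$ vanishes to order $j+1$ at each $j\in\NN$. Indeed, every trajectory on $[-1,\infty)$ then satisfies $x^{(j+1)}(j)=x(-1)$ for all $j\in\NN$. Distributions of infinite order are therefore needed in Theorem~\ref{main}.

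\subsection{The Hypothesis of Theorem~\ref{steer}}\label{sharp}

Let $\rho\ge0$ be analytic and $1$-periodic, with zeros exactly at the integers. Put $e=\rho^2\partial-\dot\rho$, $A=1-\delta e$ and $B=0$. Assumption (H) holds.

On $\DD([0,1])$, the kernel of $e$ is spanned by $\exp(-1/\rho)$. On $(0,1)$, the solutions of $e^*z=0$ are the multiples of $\rho^{-2}\exp(1/\rho)$. This positive function grows faster than any power of $1/t$ near $0$, so it does not extend to a distribution on $\RR$. By Lemma~\ref{fred}(a) and the Hahn--Banach theorem, $e$ maps $\DD([0,1])$ onto itself. Hence $V=\bigcup_j\ker e^j$ has countably infinite dimension and is not closed in $\DD([0,1])$.

For $f\in\DD([0,1])$, the function $x=\sum_{j\ge0}\delta^je^jf$ gives a trajectory on $[1,\infty)$. It can be steered to $0$ exactly when $f\in V$. If $f\in\overline V\setminus V$, all its conserved quantities vanish by continuity, and yet it cannot be steered to $0$.

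\section{Concluding Remarks}

For well-posed systems with analytic coefficients and commensurate delays, $\pi$-flatness is necessary for null controllability. For retarded systems, the only further obstructions are the conservation laws. When these are absent, the operator $\pi^{-1}$ and the poles of the parameterization can be traded for causal operators with finite memory.

The flat outputs constructed here involve cut-off functions, and we have not tried to minimize their memory. We do not know whether $L$-flatness is already implied by the absence of all conservation laws. Incommensurate delays are outside the scope of the method, since $\kk(\partial)[\delta_1^{\pm1},\delta_2^{\pm1}]$ is not a principal ideal ring.

\appendix
\section{Singular Differential Operators}

Let $L\in\OO[\partial]$ be nonzero and let $s\in\RR$. We use two results of Malgrange \cite[Sections~1 and~7]{Mal}.

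\begin{itemize}
\item[(M1)] The range of $L$ on the formal series $\RR[[t-s]]$ has finite codimension.
\item[(M2)] Let $f$ be a smooth germ at $s$, and let $\hat y$ be a formal series such that $L\hat y$ is the Taylor series of $f$. Then some smooth germ $y$ with Taylor series $\hat y$ satisfies $Ly=f$.
\end{itemize}

Statement (M2) is proved there for systems of the form $(t-s)^l\dot Y=\varphi(t,Y)$ with $\varphi$ smooth. The equation $Ly=f$ takes this form, since the leading coefficient of $L$ vanishes to finite order. For $L$ of order $0$, (M2) is Taylor's formula.

\begin{proof}[Proof of Lemma~\ref{fred}]
(a) Let $\Sigma$ be the finite set formed by $b$, $c$ and the zeros in $J$ of the leading coefficient of $L$. The operator is regular on each component of $J\setminus\Sigma$, so its kernel has finite dimension.

By (M1), finitely many linear conditions on $f\in\DD(J)$ ensure that $Ly=f$ has a formal solution at each point of $\Sigma\cap(b,c)$. At $b$ and $c$ the function $f$ is flat, and $0$ is a formal solution. By (M2), there are smooth local solutions at all points of $\Sigma$. Those at $b$ and $c$ are flat, so they may be replaced by zero outside $J$. Using cut-off functions, we obtain $y\in\DD(J)$ with $f-Ly\in C_c^\infty(J\setminus\Sigma)$.

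On a component of $J\setminus\Sigma$, a test function is the image under $L$ of a test function if and only if it is orthogonal to the solutions of $L^*z=0$. These are finitely many further conditions. Hence $L\,\DD(J)$ has finite codimension. By the open mapping theorem it is closed, and $L$ is an isomorphism onto it from a closed complement of the kernel. The inverse of this isomorphism is $L^\dagger$.

(b) Such a distribution defines a continuous linear form on $\DD(J)$ that vanishes on $L^*C_c^\infty(b,c)$. By density it vanishes on $L^*\DD(J)$, which has finite codimension by (a).
\end{proof}

\end{document}
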